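\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\J}{\mathscr J}
\newcommand{\bd}{\bar\partial}
\newcommand{\ttau}{\tau^{\otimes}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

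\begin{document}

\title{Cheng's maximal diameter theorem in free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=(X_1,\dots,X_n)$ be a self-adjoint tuple with Lipschitz conjugate variables satisfying the free curvature condition $CD(1,\infty)$. Diez showed that an extremizer of the free Poincar\'e inequality with constant $1$ splits off a free semicircular variable. We show that a single operator norm detects this splitting. The Lipschitz diameter of $X$ is at most $4$, with equality exactly when such a splitting occurs. In terms of the free Poincar\'e constant $C_P$,
\[
1-C_P\ \le\ 16-\diam(X)^2\ \le\ 16\sqrt{1-C_P^2},
\]
and both bounds have the optimal order as $C_P\to1$.

The rigidity persists with matrix coefficients. On a centered $1$-Lipschitz $m$-tuple, the top of the spectrum of an irreducible homogeneous Hermitian pencil with linearly independent coefficients lies below its semicircular value by at least a fixed multiple of the variance deficit. Equality forces a free factor $L(\mathbb F_m)$. For instance, for centered $X$ as above, $\|\sum_jX_j^2\|=(1+\sqrt n)^2$ only if $X$ is a standard free semicircular system. Finally, under $CD(\kappa,\infty)$ with $\kappa\ge0$, we find the sharp two-sided relation between the variance and the spectral width of a linear combination of the generators.
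\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classical Rigidity of the Diameter}
A positive lower bound on Ricci curvature controls both the spectral gap and the diameter, and either quantity can recognize the sphere. For the gap this is Obata's theorem \cite{Oba}. For the diameter it is the following statement.

\begin{theorem}[Myers \cite{Mye}; S.-Y.~Cheng \cite{Che}]
A complete connected Riemannian manifold of dimension $d\ge2$ with $\mathrm{Ric}\ge d-1$ has diameter at most $\pi$. Equality holds only for the unit sphere.
\end{theorem}

The two rigidity phenomena are also linked near equality. In fixed dimension, the diameter is almost maximal if and only if the gap is almost minimal \cite{Che,Cro}.

Only the spectral half of this picture survives under the dimension-free condition $CD(1,\infty)$. A minimal gap produces a Gaussian factor, by a theorem of X.~Cheng and Zhou \cite{CZ}. Since the Gaussian line is unbounded, there is no corresponding diameter theorem.

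\subsection{Free Probability Framework}
Diez \cite{D1} defined a free version of $CD(1,\infty)$ through the Jacobian of Voiculescu's conjugate variables \cite{V}, assumed Lipschitz in the sense of Dabrowski \cite{Dab14}. He proved that an extremizer of the resulting Poincar\'e inequality is a linear function of the generators, is semicircular, and is free from the orthogonal directions.

The semicircular model, unlike the Gaussian one, is bounded. This suggests a question with no counterpart in the classical $CD(1,\infty)$ theory:
\begin{quote}
\emph{Does the free Obata theorem have a maximal diameter companion? Can one extremal operator norm force freeness?}
\end{quote}
The difficulty is that a norm is determined on spectral projections of arbitrarily small trace, whereas freeness concerns the whole distribution. Convex domination by the semicircle law is not enough. If the mass of that law in $[-1,1]$ is moved to $0$, the new law is dominated in the convex order and still has norm $2$.

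Upper bounds on norms are familiar for convex matrix models, where Guionnet and Maurel-Segala \cite{GM} obtained them from Harg\'e's convex domination inequality \cite{Har}. Under the intrinsic curvature condition, Diez \cite{D2} has proved a free Kannan--Lov\'asz--Simonovits bound. For positive curvature, Diez and Wirth \cite{DW} have established Gaussian concentration, dimension-free ultracontractivity, a Haagerup-type inequality and connectedness of spectra. See also \cite{CGP} for a free Bakry--\'Emery calculus and \cite{JL} for quantum metrics associated with free Gibbs laws. Our subject is equality and near equality in the sharp norm bounds, which to our knowledge have not been studied.

\subsection{Outline of our Results}
Assume that $X$ has Lipschitz conjugate variables and satisfies $CD(1,\infty)$. Call a self-adjoint element or tuple $1$-Lipschitz if its free Jacobian has operator norm at most $1$. Let $\diam(X)$ be the supremum of the spectral widths of $1$-Lipschitz elements. We first prove that every such element satisfies
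\[
\|f-\tau(f)\|\le\tfrac12\sqrt{15+\Var(f)}\le2 .
\]
We deduce that $\diam(X)\le4$, with equality exactly when a standard semicircular direction splits off freely (Theorem~\ref{thm:cheng}).

Our main result, Theorem~\ref{thm:matrix}, allows matrix coefficients. Let $a_1,\dots,a_m$ be linearly independent Hermitian matrices without a nontrivial common invariant subspace. There is $c>0$, depending only on these matrices, such that every centered $1$-Lipschitz tuple $(f_1,\dots,f_m)$ satisfies
\[
\lmax\Big(\sum_ka_k\otimes f_k\Big)\le\lmax\Big(\sum_ka_k\otimes S_k\Big)-c\sum_k\big(1-\Var(f_k)\big).
\]
Here $S$ is a standard free semicircular system and $\lmax$ is the top of the spectrum. If the two spectral edges coincide, the $f_k$ are linear in $X$ and generate a freely complemented copy of $L(\mathbb F_m)$. Thus one number certifies the freeness of a whole family, as the spectral radius does for group generators in Kesten's theorem \cite{Kes}.

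To prove this, we show that the spectral edge can only increase along the free Ornstein--Uhlenbeck flow. Near the semicircular end of the flow, a loss of variance moves the edge by an amount that can be computed. Monotonicity carries this loss back to the original tuple.

Section~\ref{sec:sharp} treats the converse direction. Under $CD(\kappa,\infty)$ with $\kappa\ge0$, let $u\in\R^n$ be a unit vector and let $4\ell$ be the spectral width of $u\cdot X$. We show that
\[
\tfrac13(2\ell^2+\kappa\ell^4)\le\Var(u\cdot X)\le2\ell^2-\kappa\ell^4,
\]
and that both bounds are sharp for every admissible $\ell$ (Theorem~\ref{thm:diagram}). The main step is that one-dimensional marginals inherit the curvature bound. This yields the dimension-free Cheng--Croke estimate in the abstract (Corollary~\ref{cor:croke}).

\section{Preliminaries}

\subsection{Free difference quotients and conjugate variables}
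Let $M=W^*(X_1,\dots,X_n)$ be generated by bounded self-adjoint variables and equipped with a faithful normal tracial state $\tau$. We write $\|\cdot\|$ for operator norms, $\|\cdot\|_2$ for Hilbert space norms, and $\Var(f)=\|f-\tau(f)\|_2^2$. For self-adjoint $f$, the spectral width is $\osc(f)=\lmax(f)+\lmax(-f)$.

Put $\cN=M\bar\otimes M^{op}$, with trace $\ttau=\tau\otimes\tau$ and product $(a\otimes b)\sharp(c\otimes d)=ac\otimes db$. Products of matrices over $\cN$ use $\sharp$.

The free difference quotients are the derivations on polynomials with $\partial_iX_j=\delta_{ij}1\otimes1$. The conjugate variables $\xi_i\in L^2(M)$ are defined by $\tau(\xi_ip)=\ttau(\partial_ip)$. When they exist, $\partial=(\partial_1,\dots,\partial_n)$ is closable, and we regard its closure $\bd$ as taking values in row vectors over $L^2(\cN)$. The space $M\cap\Dom(\bd)$ is a $*$-algebra on which $\bd$ is a derivation \cite{Dab10}. Voiculescu's identity
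\begin{equation}\label{eq:tel}
f\otimes1-1\otimes f=\sum_j\bd_jf\,\sharp\,(X_j\otimes1-1\otimes X_j)
\end{equation}
is a telescoping sum for monomials and extends to $\Dom(\bd)$ by closure.

Set $\cE(f)=\|\bd f\|_2^2$ and $\Delta=\partial^*\bd$. The maps $P_t=e^{-t\Delta}$ are normal, unital and completely positive on $M$ \cite{Dab10}. We write $P_t\otimes P_t=e^{-t\Delta^\otimes}$, and let $\Delta^\otimes$ act entrywise on vectors and matrices. The free Poincar\'e constant $C_P$ is the best constant in $\Var(f)\le C_P\,\cE(f)$.

\subsection{Lipschitz observables and curvature}

\begin{definition}
A tuple $F=(f_1,\dots,f_m)$ of self-adjoint elements of $\Dom(\bd)$ is \emph{Lipschitz} if $\J F=(\bd_jf_k)_{k,j}$ belongs to $M_{m\times n}(\cN)$. It is \emph{$1$-Lipschitz} if moreover $\|\J F\|\le1$. We set
\[
\diam(X)=\sup\{\osc(f):f\text{ is $1$-Lipschitz}\}.
\]
\end{definition}

Applying $\mathrm{id}\otimes\tau$ to \eqref{eq:tel} shows that Lipschitz elements belong to $M$. The tuple $X$ is $1$-Lipschitz, and so is $u\cdot X$ for every unit vector $u\in\R^n$.

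\begin{definition}[\cite{Dab14,D1}]
We say that $X$ satisfies $CD(\kappa,\infty)$ if its conjugate variables exist, the tuple $\xi$ is Lipschitz, and $\J\xi\ge\kappa$ in $M_n(\cN)$.
\end{definition}

Let $\cR$ denote right multiplication of row vectors by $\J\xi$. Under $CD(\kappa,\infty)$ it is a bounded self-adjoint operator on $L^2(\cN)^n$, and $\cR\ge\kappa$. We use two known results.

\begin{lemma}[Dabrowski {\cite[Lemma 19]{Dab14}}; see {\cite[Section 2]{D1}}]\label{lem:dab}
Suppose that $X$ has Lipschitz conjugate variables and $g\in\Dom(\Delta^{3/2})$. Then $\bd g\in\Dom(\Delta^\otimes)^n$ and $\bd\Delta g=(\Delta^\otimes+\cR)\bd g$. In particular,
\begin{equation}\label{eq:bochner}
\|\Delta g\|_2^2=\langle\Delta^\otimes\bd g,\bd g\rangle+\langle\cR\bd g,\bd g\rangle .
\end{equation}
\end{lemma}

Call a unit vector $u\in\R^n$ a \emph{splitting direction} if $u\cdot X-\tau(u\cdot X)$ is a standard semicircular variable that is free from $W^*(v\cdot X:v\perp u)$.

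\begin{theorem}[Diez \cite{D1}]\label{thm:diez}
Under $CD(1,\infty)$ one has $C_P\le1$. If $f=f^*\in\Dom(\bd)$ is centered and $\Var(f)=\cE(f)=1$, then $f=u\cdot X-\tau(u\cdot X)$ for a splitting direction $u$.
\end{theorem}

\begin{remark}\label{rem:stable}
We also use two standard transformation rules \cite{V}. For $A\in GL_n(\R)$, the tuple $AX$ has conjugate variables $A^{-T}\xi$, with Jacobian $A^{-T}(\J\xi)A^{-1}$. In particular, $CD(\kappa,\infty)$ is invariant under rotations. If $S$ is a standard free semicircular system free from $M$ and $s>0$, then $(X,sS)$ has conjugate variables $(\xi,S/s)$, with Jacobian $\J\xi\oplus s^{-2}I$.
\end{remark}

\section{A free maximal diameter principle}

Throughout this section $X$ satisfies $CD(1,\infty)$. For a centered $1$-Lipschitz $m$-tuple $F$, put
\[
D(F)=I_m-\big(\tau(f_kf_l)\big)_{k,l},\qquad\eps(F)=\Tr D(F).
\]
The real symmetric matrix $D(F)$ is positive, by the Poincar\'e inequality for real linear combinations of the $f_k$.

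\subsection{A contractive Stein kernel}
We start with a free Stein kernel in the sense of \cite{FN,CFM}, built by the method of Nourdin and Peccati \cite{NP}. Trotter's formula is used in a similar way in \cite{DW}.

\begin{lemma}\label{lem:stein}
Let $F$ be a centered $1$-Lipschitz $m$-tuple. There is $K\in M_m(\cN)$ with $\|K\|\le1$ such that, for every polynomial $q$ and every $k$,
\begin{equation}\label{eq:stein}
\tau\big(f_k\,q(F)\big)=\sum_l\ttau\big((\partial_lq)(F)\,\sharp\,K_{lk}\big).
\end{equation}
In particular, $1-\operatorname{Re}K\ge0$ and $(\Tr\otimes\ttau)(1-\operatorname{Re}K)=\eps(F)$.
\end{lemma}

\begin{proof}
The Laplacian is invertible on centered vectors, and $g_k=\Delta^{-1}f_k$ lies in $\Dom(\Delta^{3/2})$. Let $W$ be the matrix with rows $\bd g_k$. Lemma~\ref{lem:dab} gives
\[
W=\int_0^\infty e^{-t(\Delta^\otimes+\cR)}\J F\,dt .
\]
On $M_{m\times n}(\cN)$, the map $e^{-s\Delta^\otimes}$ contracts the operator norm, because $P_s\otimes P_s$ is unital and completely positive. The map $e^{-s\cR}$ is right multiplication by $e^{-s\J\xi}$, so it has norm at most $e^{-s}$. Operator norm balls are closed in $L^2$. Trotter's formula in $L^2$ therefore bounds the operator norm of the integrand by $e^{-t}$, and $\|W\|\le1$.

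By the chain rule,
\[
\tau(f_kq(F))=\langle\bd(q(F)),\bd g_k\rangle
=\sum_{l,j}\ttau\big((\partial_lq)(F)\sharp\bd_jf_l\sharp W_{kj}^*\big).
\]
Thus $K=(\J F)W^*$ satisfies \eqref{eq:stein}. Taking $q(F)=f_k$ gives $\ttau(K_{kk})=\Var(f_k)$, which proves the last assertion.
\end{proof}

\subsection{Scalar observables}
The kernel turns the Catalan recursion into an inequality. A loss in the second moment then lowers the exponential growth rate of the moments.

\begin{proposition}\label{prop:scalar}
Every $1$-Lipschitz element $f$ satisfies
\[
\|f-\tau(f)\|\le\tfrac12\sqrt{15+\Var(f)}.
\]
Consequently $\diam(X)^2\le15+C_P$.
\end{proposition}

\begin{proof}
Assume $\tau(f)=0$ and put $\eps=1-\Var(f)\in[0,1]$. Take $c\ge\|f\|$, and let $y=f+c\ge0$ and $m_k=\tau(y^k)$. The tensors $y^i\otimes y^j$ are positive, so \eqref{eq:stein} gives
\[
m_{k+1}-cm_k=\tau(fy^k)\le\sum_{i+j=k-1}m_im_j-\eps\,\mathbf 1_{\{k=1\}}\qquad(k\ge0).
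\]
For $w>0$ put $s_p=\sum_{k=0}^pm_kw^{-k-1}$. Multiplying by $w^{-k-1}$ and summing yields
\[
ws_{p+1}\le cs_p+s_p^2+1-\eps w^{-2}\qquad(p\ge1).
\]
Suppose that $\gamma>0$ and $w=c+2\gamma$ satisfy
\begin{equation}\label{eq:barrier}
1-\eps w^{-2}\le\gamma^2,\qquad s_1=w^{-1}+cw^{-2}\le\gamma .
\end{equation}
Then $s_p\le\gamma$ for all $p$, by induction. Hence $\|y\|=\lim m_k^{1/k}\le w$, that is, $f\le2\gamma$. The same argument applies to $-f$.

The choice $c=\|f\|$, $\gamma=1$ satisfies \eqref{eq:barrier} and gives $\|f\|\le2$. We may therefore take $c=2$ and $\gamma=\sqrt{1-\eps/16}$. Then $3\le w\le4$, so \eqref{eq:barrier} holds again and $\|f\|\le\frac12\sqrt{16-\eps}$. The diameter bound follows from $\Var(f)\le C_P\cE(f)\le C_P$.
\end{proof}

The supremum defining the diameter need not be attained a priori. We deal with this through the free form of Klartag's improved Lichnerowicz inequality, following his proof \cite{Kla}. Covariance bounds under $CD(0,\infty)$ are proved in \cite{D2}.

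\begin{lemma}\label{lem:lich}
There is a unit vector $u\in\R^n$ with $\Var(u\cdot X)\ge C_P^2$.
\end{lemma}

\begin{proof}
Let $\sigma^2=\max_{|u|=1}\Var(u\cdot X)$ and $\lambda=1/C_P$. For $\lambda'>\lambda$, choose $g$ in the spectral subspace of $\Delta$ for $[\lambda,\lambda']$ with $\cE(g)=1$. The numbers
\[
c_j=\ttau(\bd_jg)=\langle\Delta g,X_j-\tau(X_j)\rangle
\]
satisfy $|c|^2\le\sigma^2\|\Delta g\|_2^2\le\sigma^2\lambda'$. Since $\Delta^\otimes\ge\lambda$ on the orthogonal complement of $1\otimes1$, identity \eqref{eq:bochner} gives
\[
\lambda'\ge\|\Delta g\|_2^2\ge\lambda(1-|c|^2)+1\ge\lambda-\lambda\lambda'\sigma^2+1 .
\]
Letting $\lambda'\downarrow\lambda$ gives $\lambda^2\sigma^2\ge1$.
\end{proof}

\begin{theorem}[Free maximal diameter theorem]\label{thm:cheng}
Suppose that $X$ satisfies $CD(1,\infty)$.
\begin{enumerate}
\item A centered $1$-Lipschitz element $f$ has $\|f\|\le2$. Equality holds if and only if $f=u\cdot X-\tau(u\cdot X)$ for a splitting direction $u$.
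\item One has $\diam(X)\le4$. Equality holds if and only if a splitting direction $u$ exists, and then
\[
M\cong L^\infty([-2,2],\mu_{\mathrm{sc}})*W^*(v\cdot X:v\perp u).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both bounds follow from Proposition~\ref{prop:scalar}, and a splitting direction attains them. If $\|f\|=2$, that proposition gives $1\le\Var(f)\le\cE(f)\le1$, so Theorem~\ref{thm:diez} applies. If $\diam(X)=4$, then $C_P=1$. Lemma~\ref{lem:lich} provides a unit vector with $\Var(u\cdot X)=1=\cE(u\cdot X)$, and Theorem~\ref{thm:diez} applies again.
\end{proof}

\subsection{Matrix coefficients}
For Hermitian matrices $a_1,\dots,a_m\in M_N(\C)$, write $a\cdot F=\sum_ka_k\otimes f_k$. We replace the scalar moment recursion by a monotonicity principle. Let $S=(S_1,\dots,S_m)$ be a standard free semicircular system, free from $M$, and set
\[
Z_t=\sqrt t\,F+\sqrt{1-t}\,S,\qquad0\le t\le1 .
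\]
This is the usual Gaussian interpolation, used for comparison with semicircular pencils in \cite{BBH}.

\begin{proposition}\label{prop:flow}
Let $F$ be a centered $1$-Lipschitz $m$-tuple.
\begin{enumerate}
\item For all Hermitian $a_1,\dots,a_m$, the function $t\mapsto\lmax(a\cdot Z_t)$ is nonincreasing.
\item Every monomial $q$ of degree $d\ge2$ satisfies
\[
|\tau(q(F))-\tau(q(S))|\le\binom d2\,2^{d-2}\,\eps(F).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The tuple $(X,S)$ satisfies $CD(1,\infty)$. Relative to it, $Z_t$ has Jacobian $(\sqrt t\,\J F,\sqrt{1-t}\,I_m)$. Thus $Z_t$ is centered and $1$-Lipschitz, and $\eps(Z_t)=t\eps(F)$. Let $K_t$ be its kernel from Lemma~\ref{lem:stein}.

For a polynomial $q$, let $\mathscr D_kq$ be its cyclic derivatives and put $H_q=((\partial_l\mathscr D_kq)(Z_t))_{k,l}$. One checks on monomials that $H_{q^*}=H_q^*$. For $0<t<1$ we have $\dot Z_t=\frac1{2t}(Z_t-S/\sqrt{1-t})$. Apply \eqref{eq:stein} to the first term and the conjugate relation for $S$ to the second:
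\[
\frac d{dt}\tau(q(Z_t))=\sum_k\tau\big(\dot Z_{t,k}\,(\mathscr D_kq)(Z_t)\big)
=-\frac1{2t}(\Tr\otimes\ttau)\big(H_q(1-K_t)\big).
\]
Taking real parts when $q=q^*$, and then using linearity, we obtain for every $q$
\begin{equation}\label{eq:flow}
\frac d{dt}\tau(q(Z_t))=-\frac1{2t}(\Tr\otimes\ttau)\big(H_q(1-\operatorname{Re}K_t)\big).
\end{equation}
The right side has modulus at most $\frac12\|H_q\|\eps(F)$. The components of $Z_t$ have norm at most $2$, so $\|H_q\|\le d(d-1)2^{d-2}$ for a monomial of degree $d$. This proves (2).

For (1), choose $c$ with $c+a\cdot Z_t\ge0$ for all $t$, and take $q(x)=(\Tr\otimes\mathrm{id})(c+a\cdot x)^d$. Then $H_q$ is a sum, with positive coefficients, of matrices whose $(k,l)$ entry is
\[
\sum_{\alpha,\beta,\gamma,\delta}(a_k)_{\alpha\beta}(a_l)_{\gamma\delta}\,A_{\beta\gamma}\otimes B_{\delta\alpha},
\]
where $A$ and $B$ are powers of $c+a\cdot Z_t$. Each such matrix equals $TT^*$ for
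\[
T_{k,(p,r)}=\sum_{\alpha,\beta}(a_k)_{\alpha\beta}\,(A^{1/2})_{\beta p}\otimes(B^{1/2})_{r\alpha},
\]
since the second legs multiply in the opposite order. So $H_q\ge0$, and $(\Tr\otimes\tau)(c+a\cdot Z_t)^d$ is nonincreasing by \eqref{eq:flow}. Take $d$-th roots and let $d\to\infty$.
\end{proof}

We next examine the semicircular end of the path. Put $\E=\mathrm{id}\otimes\tau$ and $\eta(H)=\sum_ka_kHa_k$. We write $A>0$ when $A$ is positive and invertible. If $\omega\in M_N(\C)$ and $\omega>\sqrt t\,a\cdot S$, the conjugate relation for $S$ gives the familiar matrix Dyson equation
\begin{equation}\label{eq:dyson}
G_\omega^{-1}+t\,\eta(G_\omega)=\omega,\qquad G_\omega=\E\big[(\omega-\sqrt t\,a\cdot S)^{-1}\big].
\end{equation}
The following bound is the elementary half of Lehner's variational formula \cite{Leh}, with coefficients in $M$.

\begin{lemma}\label{lem:lehner}
If $\omega\in M_N(\C)$ and $\omega>\sqrt t\,a\cdot F$, then
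\[
a\cdot Z_t\le\omega+(1-t)\,\eta\big(\E[(\omega-\sqrt t\,a\cdot F)^{-1}]\big).
\]
\end{lemma}

\begin{proof}
In the Fock representation of $M*W^*(S)$ one has $S_k=v_k+v_k^*$, where $v_k^*xv_l=\delta_{kl}\tau(x)$ for $x\in M$ \cite{Shl}. Let $r=(\omega-\sqrt t\,a\cdot F)^{-1}$ and $v=\sqrt{1-t}\sum_ka_k\otimes v_k$. Expanding $|r^{-1/2}-r^{1/2}v|^2\ge0$ gives
\[
v+v^*\le r^{-1}+v^*rv=r^{-1}+(1-t)\eta(\E r).
\]
Add $\sqrt t\,a\cdot F$ to both sides.
\end{proof}

Call $a$ \emph{irreducible} if the only common invariant subspaces of the $a_k$ are $0$ and $\C^N$.

\begin{lemma}\label{lem:edge}
Let $a\neq0$ be irreducible and let $\lambda=\lmax(a\cdot S)$. There is $G>0$ with $G^{-1}+\eta(G)=\lambda$. Put $\Lambda(H)=\eta(H)-G^{-1}HG^{-1}$. There are $\gamma,C>0$ such that every matrix $Q\ge0$ admits a Hermitian $H$ with
\[
\|H\|\le C\Tr Q,\qquad\Lambda(H)-Q\le-\gamma\Tr Q .
\]
\end{lemma}

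\begin{proof}
The matrices $G(z)=\E[(z-a\cdot S)^{-1}]$ increase as $z\downarrow\lambda$. By \eqref{eq:dyson}, $\Tr(G(z)\sum_ka_k^2)\le Nz$. Irreducibility gives $\sum_ka_k^2>0$. So $G(z)$ converges to some $G>0$, which satisfies $G^{-1}+\eta(G)=\lambda$.

We claim that every nonzero $W\ge0$ with $\Lambda(W)=0$ is invertible. With $b_k=G^{1/2}a_kG^{1/2}$ and $W'=G^{-1/2}WG^{-1/2}$, we have
\[
W'=\sum_kb_kW'b_k,\qquad\lambda G=1+\sum_kb_k^2 .
\]
By the first identity, $\ker W'$ is invariant under each $b_k$. By the second it is invariant under $G$, hence under $G^{-1/2}$ and each $a_k$. Therefore $\ker W'=0$.

Now let $Q\ge0$ with $\Tr Q=1$. Suppose that the real affine space $\{Q-\Lambda(H):H=H^*\}$ misses the open positive cone. Separation gives a nonzero $W\ge0$, orthogonal to the range of $\Lambda$, with $\Tr(WQ)\le0$. Since $\Lambda$ is self-adjoint for the trace pairing, $\Lambda(W)=0$. Then $W>0$, a contradiction.

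Thus the open sets $\{Q:Q-\Lambda(H)>\gamma\}$, indexed by Hermitian $H$ and $\gamma>0$, cover the compact set of positive matrices of trace one. A finite subcover and homogeneity finish the proof.
\end{proof}

\begin{theorem}[Rigidity of the spectral edge]\label{thm:matrix}
Let $a_1,\dots,a_m$ be linearly independent Hermitian matrices forming an irreducible family. There is $c_a>0$, depending only on this family, with the following property. If $X=(X_1,\dots,X_n)$ satisfies $CD(1,\infty)$ and $F$ is a centered $1$-Lipschitz $m$-tuple, then
\begin{equation}\label{eq:gap}
\lmax(a\cdot F)\le\lmax(a\cdot S)-c_a\,\eps(F).
\end{equation}
Moreover, $\lmax(a\cdot F)=\lmax(a\cdot S)$ if and only if $f_k=u_k\cdot X-\tau(u_k\cdot X)$ for orthonormal splitting directions $u_1,\dots,u_m$. In that case $F$ is a standard free semicircular system and
\[
M=W^*(F)*W^*(v\cdot X:v\perp u_1,\dots,u_m),\qquad W^*(F)\cong L(\mathbb F_m).
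\]
\end{theorem}

\begin{proof}
Write $D=D(F)$ and $\eps=\eps(F)\le m$, and take $\lambda,G,\Lambda$ from Lemma~\ref{lem:edge}. All constants below, including the threshold for $t$ to be small, depend only on $a$.

\smallskip\noindent\emph{Step 1. The variance deficit as a matrix.}
Define
\[
\eta_D(H)=\sum_{k,l}D_{kl}\,a_kHa_l,\qquad Q=\eta\big(G\,\eta_D(G)\,G\big).
\]
Diagonalizing $D$ shows that $\eta_D(G)\ge0$. By linear independence of the $a_k$, it vanishes only when $D=0$. Since $\sum_ka_k^2>0$, the same two statements hold for $Q$. By linearity in $D$ and compactness, $\Tr Q$ lies between two positive constant multiples of $\eps$. Lemma~\ref{lem:edge} therefore gives a constant $\gamma'>0$ and a Hermitian matrix $H=O(\eps)$ with
\begin{equation}\label{eq:H}
\Lambda(H)-Q\le-\gamma'\eps .
\end{equation}

\smallskip\noindent\emph{Step 2. Comparison of resolvents.}
For small $t>0$, put $G_t=G+tH>0$ and $\omega=G_t^{-1}+t\eta(G_t)$. Then $\omega^{-1}=G+O(t)$. Since $\|f_k\|,\|S_k\|\le2$, we also have $\omega>\sqrt t\,a\cdot F$ and $\omega>\sqrt t\,a\cdot S$. Equation \eqref{eq:dyson} implies
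\[
G_\omega-G_t=t\,G_\omega\,\eta(G_\omega-G_t)\,G_t .
\]
Both matrices remain bounded, so $G_\omega=G_t$ for small $t$.

Expand the resolvents of $\sqrt t\,a\cdot F$ and $\sqrt t\,a\cdot S$ at $\omega$ in Neumann series and apply $\E$. The terms of degrees $0$ and $1$ agree. The terms of degree $2$ differ by $-t\omega^{-1}\eta_D(\omega^{-1})\omega^{-1}$. By Proposition~\ref{prop:flow}(2), the terms of degree $d\ge3$ differ by at most $(C'\sqrt t)^d\eps$ in norm. Hence
\begin{equation}\label{eq:res}
\E\big[(\omega-\sqrt t\,a\cdot F)^{-1}\big]=G_t-t\,G\eta_D(G)G+O(t^{3/2}\eps).
\end{equation}

\smallskip\noindent\emph{Step 3. The edge moves.}
By Lemma~\ref{lem:lehner} and \eqref{eq:res},
\[
a\cdot Z_t\le G_t^{-1}+\eta(G_t)-tQ+O(t^{3/2}\eps)
=\lambda+t\big(\Lambda(H)-Q\big)+O(t^{3/2}\eps).
\]
Using \eqref{eq:H}, fix $t>0$ so small that the right side is at most $\lambda-\frac12\gamma't\eps$. Proposition~\ref{prop:flow}(1) gives $\lmax(a\cdot F)\le\lmax(a\cdot Z_t)$. This proves \eqref{eq:gap}.

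\smallskip\noindent\emph{Step 4. Equality.}
If the two edges agree, then $D=0$. So the $f_k$ are orthonormal and $\Var(f_k)=\cE(f_k)=1$. Theorem~\ref{thm:diez} gives $f_k=u_k\cdot X-\tau(u_k\cdot X)$ with splitting directions $u_k$. Their Gram matrix $(\J F)(\J F)^*$ has unit diagonal and is at most $I_m$, so it equals $I_m$.

Complete the $u_k$ to an orthonormal basis. Each $f_k$ is free from the algebra generated by all the other coordinates. Splitting them off one at a time gives the stated free product. Conversely, orthonormal splitting directions give $F$ the law of $S$, so the edges agree.
\end{proof}

\begin{corollary}
Let $X$ be centered and satisfy $CD(1,\infty)$, with $n\ge2$.
\begin{enumerate}
\item One has $\|\sum_jX_j^2\|\le(1+\sqrt n)^2$, with equality if and only if $X$ is a standard free semicircular system.
\item One has $\|X_1+iX_2\|\le2\sqrt2$, with equality if and only if $(X_1+iX_2)/\sqrt2$ is a standard circular element that is $*$-free from $W^*(X_3,\dots,X_n)$.
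\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $F=X$ and $a_j=e_{0j}+e_{j0}$. These matrices generate $M_{n+1}(\C)$, and $\lmax(a\cdot X)^2=\|\sum_jX_j^2\|$. The element $\sum_jS_j^2$ is free Poisson of rate $n$, with norm $(1+\sqrt n)^2$. For (2), take $F=(X_1,X_2)$ and two Pauli matrices, so that $\lmax(a\cdot F)=\|X_1+iX_2\|$.
\end{proof}

\begin{remark}
The linear order in \eqref{eq:gap} is optimal, as $F=X=sS$ with $s\uparrow1$ shows. Irreducibility cannot be omitted. For $F=X=(S_1,S_2/2)$ and $a_k=e_{kk}\in M_2(\C)$, the two edges agree although $\eps(F)>0$.
\end{remark}

\section{Sharp bounds for the width and almost rigidity}\label{sec:sharp}

\subsection{Curvature of marginals}
Lower bounds on the diameter require finer information on the law of $u\cdot X$. The next proposition is a free form of the theorem of Pr\'ekopa and Brascamp--Lieb on marginals \cite{BL}. Jekel \cite{Jek} treated marginals of convex free Gibbs laws through matrix models. Here no potential is given, and we use a Laplacian in which the direction $u$ is slowed down.

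\begin{proposition}\label{prop:marg}
Suppose that $X$ satisfies $CD(\kappa,\infty)$ with $\kappa\ge0$. Let $Y=u\cdot X$ with $|u|=1$, let $\mu$ be its law, and let $\beta(Y)=E_{W^*(Y)}(u\cdot\xi)$ be its conjugate variable. Then
\[
\frac{\beta(s)-\beta(t)}{s-t}\ge\kappa\qquad\text{for $\mu\otimes\mu$-almost every $(s,t)$ with $s\ne t$}.
\]
\end{proposition}

\begin{proof}
After a rotation, $Y=X_1$. Let $\varphi,\psi$ be real smooth functions with disjoint compact supports, and use the same letters for $\varphi(Y),\psi(Y)$. Put
\[
w=\varphi\,\xi_1\psi\in M\cap\Dom(\bd),\qquad V=(\varphi\otimes\psi,0,\dots,0).
\]
Then $E_{W^*(Y)}(w)=0$. The Leibniz rule gives $\bd w=\cR V+(T,0,\dots,0)$ for some $T\in L^2(\cN)$. Expanding $\|w\|_2^2=\ttau(\bd_1(\varphi^2\xi_1\psi^2))$ and using $\varphi\psi=0$, we also get
\[
\|w\|_2^2=\langle\cR V,V\rangle-\iint\frac{\beta(s)-\beta(t)}{s-t}\,\varphi(s)^2\psi(t)^2\,d\mu(s)\,d\mu(t).
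\]
As $\varphi$ and $\psi$ are arbitrary, it suffices to prove
\begin{equation}\label{eq:goal}
\|w\|_2^2\le\langle\cR V,V\rangle-\kappa\|V\|_2^2 .
\end{equation}

For $0<\delta<1$, let $\Delta_\delta$ be the Laplacian of $(X_1/\delta,X_2,\dots,X_n)$. Its Dirichlet form is $\cE_\delta(h)=\delta^2\|\bd_1h\|_2^2+\sum_{j\ge2}\|\bd_jh\|_2^2$. The constants below are independent of $\delta$.

\smallskip\noindent\emph{Step 1.} We claim that
\begin{equation}\label{eq:aniso}
|\langle h,w\rangle|\le C\delta^{-1/2}\cE_\delta(h)^{1/2}\qquad(h\in\Dom(\bd)).
\end{equation}
Cover the spectrum of $Y$ by $O(1/\delta)$ disjoint intervals of length $\delta$, and let $e_I$ run over the corresponding nonzero spectral projections. Set
\[
\Theta=(w\otimes1)\,\sharp\sum_I\frac{e_I\otimes e_I}{\tau(e_I)} .
\]
The summands $e_I\otimes e_I/\tau(e_I)$ are orthonormal, and $Y\otimes1-1\otimes Y$ has norm at most $\delta$ on their supports. Therefore
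\[
\|\Theta\|_2=O(\delta^{-1/2}),\qquad\|\Theta\sharp(Y\otimes1-1\otimes Y)\|_2=O(\delta^{1/2}).
\]
Since $\tau(we_I)=0$, we have $\langle h\otimes1-1\otimes h,\Theta\rangle=\langle h,w\rangle$. Pairing \eqref{eq:tel} with $\Theta$ now gives \eqref{eq:aniso}.

\smallskip\noindent\emph{Step 2.} Let $\alpha=\delta^{3/2}$ and $g=(\alpha+\Delta_\delta)^{-1}w\in\Dom(\Delta_\delta^{3/2})$. Put
\[
h=\alpha g=w-\Delta_\delta g,\qquad U=(\delta^2\bd_1g,\bd_2g,\dots,\bd_ng).
\]
Spectral calculus gives $\cE_\delta(g)\le\|w\|_2^2/\alpha$ and $\|h\|_2^2\le\langle h,w\rangle$. Together with \eqref{eq:aniso}, these yield
\[
\|U_1\|_2=O(\delta\alpha^{-1/2})=O(\delta^{1/4}),\qquad
\|h\|_2^2=O(\delta^{-1/2}\alpha^{1/2})=O(\delta^{1/4}).
\]
By Remark~\ref{rem:stable}, identity \eqref{eq:bochner} for the rescaled tuple gives $\|\Delta_\delta g\|_2^2\ge\langle\cR U,U\rangle$. Moreover, as $\delta\to0$,
\[
\langle w,\Delta_\delta g\rangle=\langle\bd w,U\rangle=\langle\cR V,U\rangle+o(1).
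\]
Consequently
\begin{align*}
\|w\|_2^2&=\|h\|_2^2+2\operatorname{Re}\langle w,\Delta_\delta g\rangle-\|\Delta_\delta g\|_2^2\\
&\le\langle\cR V,V\rangle-\langle\cR(V-U),V-U\rangle+o(1)\\
&\le\langle\cR V,V\rangle-\kappa\|V_1-U_1\|_2^2+o(1).
\end{align*}
Letting $\delta\to0$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Variance and width}
The remaining problem is one-dimensional. We solve it by a Chebyshev expansion, a standard tool for equilibrium measures (see for instance \cite{LP}).

\begin{theorem}\label{thm:diagram}
Suppose that $X$ satisfies $CD(\kappa,\infty)$ with $\kappa\ge0$. Let $Y=u\cdot X$ with $|u|=1$, and write $\osc(Y)=4\ell$. Then $\kappa\ell^2\le1$, and
\begin{equation}\label{eq:diagram}
\frac{2\ell^2+\kappa\ell^4}3\le\Var(Y)\le2\ell^2-\kappa\ell^4,\qquad
\|Y-\tau(Y)\|\le3\sqrt{\Var(Y)} .
\end{equation}
For every $\ell>0$ with $\kappa\ell^2\le1$, both variance bounds are optimal, already for $n=1$. For $\kappa=0$ the constant $3$ is optimal.
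\end{theorem}

\begin{proof}
\emph{Step 1. Regularization.}
Let $S'$ be a centered semicircular variable of variance $1/(1+\kappa)$, free from $M$. Then $(X,S')$ satisfies $CD(\kappa,\infty)$. Its unit linear combinations $\sqrt{1-s^2}\,Y+sS'$ converge to $Y$ in norm as $s\downarrow0$. It suffices to prove the inequalities for these variables.

By Biane \cite{Bia}, the Cauchy transform of a free convolution with a semicircle law extends continuously from the upper half-plane to $\R$. We may thus assume this for the Cauchy transform $G_\mu$ of the law $\mu$ of $Y$. The conjugate relation says that $G_\mu^2$ is the Cauchy transform of $\beta\mu$. Stieltjes inversion then lets us take $\beta=2\operatorname{Re}G_\mu$, a continuous function on $\R$.

By Proposition~\ref{prop:marg}, $\beta(s)-\kappa s$ is nondecreasing on the support of $\mu$. On a gap of the support, $\beta=2G_\mu$ is strictly decreasing. Hence there are no gaps, and after a translation the support is $[-2\ell,2\ell]$.

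\smallskip\noindent\emph{Step 2. Three Fourier coefficients.}
Let $m_k=\tau((Y/\ell)^k)$. The function
\[
\Psi(\zeta)=\ell\,G_\mu\big(\ell(\zeta+\zeta^{-1})\big)=\sum_{k\ge1}c_k\zeta^k
=\zeta+m_1\zeta^2+(m_2-1)\zeta^3+\cdots
\]
is holomorphic in the unit disc and extends continuously to the circle, where $2\operatorname{Re}\Psi(e^{i\theta})=\ell\beta(2\ell\cos\theta)$. The function $\chi(x)=\ell\beta(2\ell x)-2\kappa\ell^2x$ is nondecreasing on $[-1,1]$, so
\[
d\nu(x)=\pi^{-1}\sqrt{1-x^2}\,d\chi(x)
\]
is a positive measure. With $x=\cos\theta$, integration by parts gives
\[
c_k-\kappa\ell^2\,\mathbf 1_{\{k=1\}}=\frac1\pi\int_0^\pi\chi(\cos\theta)\cos k\theta\,d\theta
=\int\frac{\sin k\theta}{k\sin\theta}\,d\nu(x).
\]
For $k=1,2,3$ this reads
\[
\int d\nu=1-\kappa\ell^2,\qquad m_1=\int x\,d\nu,\qquad m_2-1=\frac13\int(4x^2-1)\,d\nu .
\]
In particular $\kappa\ell^2\le1$, and
\begin{equation}\label{eq:var}
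\frac{\Var(Y)}{\ell^2}=\frac{2+\kappa\ell^2}3+\frac43\int x^2\,d\nu-m_1^2 .
\end{equation}
The variance bounds follow from $0\le m_1^2\le\int x^2d\nu\le1-\kappa\ell^2$. These inequalities also give $\Var(Y)\ge\ell^2(2+m_1^2)/3$. Hence
\[
\|Y-\tau(Y)\|^2=\ell^2(2+|m_1|)^2\le3\ell^2(2+m_1^2)\le9\Var(Y).
\]

\smallskip\noindent\emph{Step 3. Optimality.}
We reverse the construction. Choose a polynomial $\chi$, nondecreasing on $[-1,1]$, whose associated measure $\nu$ has mass $1-\kappa\ell^2$. Adjust its constant term so that $\int_0^\pi\chi(\cos\theta)\,d\theta=0$. Put $B(x)=\chi(x)+2\kappa\ell^2x$ and write $B(\cos\theta)=2\sum_{k\ge1}c_k\cos k\theta$. Then $c_1=1$, and $B$ is increasing on $[-1,1]$. The standard divided difference formula for Chebyshev polynomials gives
\[
\sum_kc_k\sin k\theta=\frac{\sin\theta}{2\pi}\int_0^\pi
\frac{B(\cos\theta)-B(\cos\phi)}{\cos\theta-\cos\phi}\,d\phi>0\qquad(0<\theta<\pi).
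\]
Thus $p(2\ell\cos\theta)=(\pi\ell)^{-1}\sum_kc_k\sin k\theta$ defines a probability density with support $[-2\ell,2\ell]$. By orthogonality of the sines, its function $\Psi$ is $\sum_kc_k\zeta^k$. Its conjugate variable is therefore the polynomial $\beta(s)=\ell^{-1}B(s/(2\ell))$, whose divided differences on the support are at least $\kappa$. A variable with this law satisfies $CD(\kappa,\infty)$ and \eqref{eq:var}.

The measures $\nu$ obtained in this way are weakly dense among positive measures of mass $1-\kappa\ell^2$ on $[-1,1]$. Concentrating $\nu$ at $0$ approaches the lower variance bound. Concentrating it equally at $\pm1$ approaches the upper one. For $\kappa=0$, concentrating it at $1$ gives $\Var(Y)\to\ell^2$ and $\|Y-\tau(Y)\|\to3\ell$.
\end{proof}

\begin{corollary}[Free Cheng--Croke estimate]\label{cor:croke}
If $X$ satisfies $CD(1,\infty)$, then
\[
1-C_P\le16-\diam(X)^2\le16\sqrt{1-C_P^2}.
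\]
As $C_P\to1$, neither the order $1-C_P$ on the left nor the order $(1-C_P)^{1/2}$ on the right can be improved, even for $n=1$.
\end{corollary}

\begin{proof}
The first inequality is Proposition~\ref{prop:scalar}. Take $u$ from Lemma~\ref{lem:lich} and write $\osc(u\cdot X)=4\ell$. Theorem~\ref{thm:diagram} gives $C_P^2\le1-(1-\ell^2)^2$. Since $\diam(X)\ge4\ell$, the second inequality follows.

For $n=1$, identity \eqref{eq:tel} shows that $\diam(X)=\osc(X)$. If $X=\ell S_1$ with $0<\ell<1$, then $C_P=\ell^2$ and $16-\diam(X)^2=16(1-C_P)$. This settles the left side.

For the right side, Step 3 above provides, for each $\ell\in(0,1)$, a variable satisfying $CD(1,\infty)$ with diameter $4\ell$ and $\Var(X)\ge1-2(1-\ell^2)^2$. Since $C_P\ge\Var(X)$,
\[
16-\diam(X)^2=16(1-\ell^2)\ge8\sqrt2\,\sqrt{1-C_P}.
\]
Here $C_P<1$ because the diameter is less than $4$, and $C_P\to1$ as $\ell\uparrow1$.
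\end{proof}

\section{Open questions}

\subsection{Nonlinear observables}
Theorem~\ref{thm:diagram} is exact for linear observables, but we do not claim that the constant $15$ in Proposition~\ref{prop:scalar} is optimal. Under $CD(1,\infty)$, is $\diam(X)$ always equal to $\max_{|u|=1}\osc(u\cdot X)$? This holds when $n=1$ and when the diameter is $4$. A positive answer would turn \eqref{eq:diagram} into the exact relation between the diameter and the norm of the covariance matrix.

\subsection{The carr\'e du champ metric}
The Gaussian concentration in \cite{DW} assumes only a bound on $(\mathrm{id}\otimes\tau)(\J f\,\J f^*)$, which is weaker than our Lipschitz condition. Does $CD(1,\infty)$ imply $\|f-\tau(f)\|\le2$ whenever this element is at most $1$, with the same equality cases? Our argument does not decide this, since the weaker hypothesis gives no bound on the Stein kernel in $\cN$.

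\end{document}
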